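# Self-Play $Q$-Learners Provably Form a Cartel from Any Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-play $Q$-learning, all players act on one $Q$-table, which is trained on individual rewards only. Such learners are known to reach a cooperative policy in the iterated prisoner's dilemma when the initial table is suitably optimistic. We show that, for patient learners, neither the initialization nor the particular game matters. Consider a finite deterministic symmetric game with a public state, under a connectivity and a genericity assumption. Above a discount threshold that depends only on the game, the learners follow the best plan available to players acting in unison, in all but an $O(\epsilon)$ fraction of periods, where $\epsilon$ is the exploration rate. This holds from every initial table and for every step size up to $1/2$. With slowly decaying exploration, the exceptional fraction tends to zero almost surely. In Bertrand competition, any number of firms sharing a table therefore learn the monopoly price, with any finite public memory. The proof also covers the iterated prisoner's dilemma with one-step memory.

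## 1 Introduction

Pricing algorithms can learn supracompetitive prices in simulations (Calvano et al., 2020), and their adoption has raised margins in real markets (Assad et al., 2024). The concern is sharpest when competitors obtain their algorithm from the same vendor (Ezrachi & Stucke, 2016; Harrington, 2022). A vendor may reply that its model only learns what is good for an individual client and never optimizes joint profit. This suggests the following question.

> *Is sharing one self-interested learning algorithm enough to turn competitors into a cartel?*

Self-play $Q$-learning is the simplest model of this situation. Bertrand et al. (2025) studied it in the iterated prisoner's dilemma, and showed that it can move from always defecting to a cooperative policy. Their result needs an optimistic initial table, and with exploration it concerns the first $O(1/\alpha)$ steps, where $\alpha$ is the step size. Mutual defection remains a fixed point of the Bellman equation. Their analysis thus leaves open whether collusion comes from the algorithm or from its initialization. They also list Bertrand games as future work.

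Results that hold from every initialization are available for learners with *separate* tables. Two memoryless learners compete in the long run in Bertrand-style games, however patient they are (Xu & Zhao, 2026). With one-step memory, cooperation keeps a positive long-run frequency in some prisoner's dilemmas (Liu et al., 2026). To our knowledge, no previous result shows that standard $Q$-learning selects full collusion from every initialization in a general class of games.

**Contributions.** We prove such a result for self-play. We analyze the stochastic algorithm itself, with real-valued tables and a constant step size.

- First, without memory, we give an explicit condition on the discount factor under which the best common action is selected from every initial table (Theorem 3.1).
- Then we prove our main result (Theorem 3.2). In symmetric games with a public state and any number of players and actions, patient learners solve the cartel's dynamic optimization problem. The main difficulty is to control errors at rarely visited states. The theorem also removes the initialization assumption in the model of Bertrand et al. (2025).
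- Finally, we deduce almost sure convergence to the cartel payoff under decaying exploration (Corollary 3.3). We also show that the discount threshold must depend on the game (Proposition 3.5).

Section 2 presents the model, Section 3 the results, and Section 4 related work. The appendices contain the full proof of the main theorem.

## 2 Setting and Background

### 2.1 Symmetric Games

There are $n\ge2$ players, a set $\mathcal A$ of $m\ge 2$ actions, and a finite state space $\mathcal S$. Each player conditions on its *view* of the state. We consider two kinds of games.

**Public games.** At state $s$, the action profile $\mathbf a$ leads to state $f(s,\mathbf a)$ and pays $u(s,a^i,\mathbf a^{-i})$ to player $i$. The map $f$ is invariant under permutations of $\mathbf a$, and $u$ is invariant under permutations of $\mathbf a^{-i}$. Every player's view is $s$. For example, $s$ may record the last $k\ge0$ values of a symmetric statistic of play, such as the lowest price or the sorted list of all prices.

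**The iterated prisoner's dilemma (IPD).** Here $n=2$ and $\mathcal A=\{\mathsf C,\mathsf D\}$. The rewards satisfy $r_{\mathsf{DC}}>r_{\mathsf{CC}}>r_{\mathsf{DD}}>r_{\mathsf{CD}}$ and $2r_{\mathsf{CC}}>r_{\mathsf{CD}}+r_{\mathsf{DC}}$. The state is the previous profile, and each player views it with its own action first. This is not a public game, since the views differ at $\mathsf{CD}$ and $\mathsf{DC}$.

A state is *common* if all players have the same view of it. Let $N$ be the number of common states.

### 2.2 Self-Play $Q$-Learning

The parameters are a step size $\alpha$, a discount factor $\gamma<1$, deterministic exploration rates $\epsilon_t$, and a distribution $\lambda$ over the players. We label the players so that $\lambda_1>0$.

> **Algorithm 1.** Start from a table $Q_0$ and a state $s_0$. In each period $t=0,1,\dots$:
>
> 1. Each player independently *explores* with probability $\epsilon_t$, and then plays a uniformly random action. Otherwise it plays the greedy action $\arg\max_a Q(s,a)$ for its view $s$. Ties are broken by a fixed order on $\mathcal A$.
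> 2. One player is sampled independently from $\lambda$. With its view $s$, action $a$, reward $r$ and next view $s'$, update
> $$Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big(r+\gamma\max_{a'}Q(s',a')\big).$$

In the IPD, $\lambda_1=1$ gives the algorithm of Bertrand et al. (2025), whose exploration parameter is our $\epsilon/2$. A uniform $\lambda$ describes a vendor that trains on its clients' data.

A period is *quiet* if nobody explores, and *exploring* otherwise.

### 2.3 The Cartel Cycle

The *diagonal graph* has the common states as vertices. For each common state $s$ and action $a$, it has an edge $e=(s,a)$ describing what happens when everybody plays $a$. This edge has a reward $r(e)$ and leads to a common state $f(e)$.

**Assumption 2.1.** Every state can be reached from every other by some sequence of profiles. The diagonal graph has a unique simple cycle $\Gamma$ of maximal mean reward, and contains a path from every vertex to $\Gamma$.

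We call $\Gamma$ the *cartel cycle* and write $r^\star$ for its mean reward. This is the best long-run average reward of players who act in unison. The assumption holds in every repeated game with finite public memory and a unique best common action $a^\star$. In that case $\Gamma$ is the loop "everybody keeps playing $a^\star$". It also holds in the IPD, with $a^\star=\mathsf C$.

A period is a *miss* unless the state is on $\Gamma$ and all players take the action of $\Gamma$. We make one exception. In the IPD with $\lambda_1=1$, only player 1 learns, and we do not count the profile $\mathsf{DC}$, which pays this player more than $r^\star$. Let $M_T$ be the number of misses in the first $T$ periods.

## 3 $Q$-Learning Dynamics in Symmetric Games

Below, $C$ denotes constants that may depend on the game, $\alpha$, $\gamma$ and $\lambda$, but not on $\epsilon$, $T$ or the table. Our bounds are trivial when $\epsilon$ is bounded away from zero, so the proofs assume that it is small. We write $\theta=1-\alpha(1-\gamma)$.

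### 3.1 Learners without Memory

We begin with one state, where the mechanism is easiest to see. Scale the rewards to $[0,1]$ and let $\delta_0=r^\star-\max_{a\ne a^\star}r(a)>0$.

**Theorem 3.1.** *Suppose that*
$$\frac{\delta_0}{1-\gamma}>n\log\frac1{(1-\gamma)\delta_0}.\tag{1}$$
*For every small enough $\alpha$ there are $C$ and $K$ such that, for every constant exploration rate $\epsilon>0$, every $Q_0\in[0,\frac1{1-\gamma}]^{\mathcal A}$ and every $T$,*
$$\mathbb E M_T\le C(\epsilon T+\epsilon^{-K}).$$

For the payoffs in the experiments of Bertrand et al. (2025), $\delta_0=0.8$, and (1) holds for all $\gamma\ge0.8$.

*Proof.* Choose $\delta\in(0,\delta_0)$ for which (1) still holds, and set $W=\delta/(1-\gamma)$. Define the *deficit* $x(a)=r^\star/(1-\gamma)-Q(a)$. It satisfies $|x(a)|\le1/(1-\gamma)$, and its update is
$$x(a)\leftarrow(1-\alpha)x(a)+\alpha\big(r^\star-r+\gamma\min_{a'}x(a')\big).$$

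**Step 1: small deficits are repaired.** Suppose that $x(a^\star)\le W$, and consider consecutive quiet periods. Playing $a^\star$ multiplies $x(a^\star)$ by $\theta$. Any other greedy action $a$ has $x(a)\le W$, so playing it raises $x(a)$ by at least $\alpha(\delta_0-\delta)$. The latter can happen at most $C$ times. Hence there is a constant $T_1$ such that $x(a^\star)\le\alpha$ after $T_1$ quiet periods.

**Step 2: collapse is rare.** Call a passage from $x(a^\star)\le\alpha$ to $x(a^\star)>W$ a *collapse*. Only exploring periods raise the positive part of $x(a^\star)$, each by at most $\alpha$. After the last time at which $x(a^\star)\le\alpha$, a collapse therefore needs at least $R=\lfloor W/\alpha\rfloor$ exploring periods. By Step 1, each comes within $T_1$ periods of the previous one. The expected number of collapses before $T$ is thus at most $Tn\epsilon(n\epsilon T_1)^{R-1}\le CT\epsilon^R$.

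**Step 3: recovery is less rare.** Start from any table, and let
$$o=\max\Big\{W,\min_{a\ne a^\star}x(a)\Big\},\qquad q=\Big\lceil\frac1\alpha\log\frac1{(1-\gamma)\delta}\Big\rceil.$$
With probability at least $(\epsilon/m)^{nq}$, everybody plays $a^\star$ for $q$ periods. Then $x(a^\star)\le\gamma o+\delta$.

If $o=W$, this gives $x(a^\star)\le W$. If $o>W$, it gives $x(a^\star)<o$, so $a^\star$ is greedy and stays greedy in quiet periods. In both cases, a bounded number of quiet periods brings $x(a^\star)$ down to $\alpha$. The expected recovery time is therefore at most $C\epsilon^{-K}$, with $K=nq$.

Between a recovery and the next collapse, each run of quiet periods contains at most $C$ misses. Hence
$$\mathbb EM_T\le C\epsilon T+C\epsilon^{-K}(1+T\epsilon^R).$$
By (1), $R\ge K+1$ for small $\alpha$. ∎

### 3.2 Learners with Memory

**Theorem 3.2.** *Consider a public game satisfying Assumption 2.1, or the IPD. There is $\gamma_0<1$, depending only on the game, with the following property. For all $\gamma\in[\gamma_0,1)$, $\alpha\in(0,\frac12]$ and $\lambda$, there are $C$ and $K$ such that*
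$$\mathbb EM_T\le C\Big(\epsilon T+(1+\|Q_0\|_\infty)\,\epsilon^{-K}\Big)\tag{2}$$
*for every initial table and state, every $T$, every $\epsilon\in(0,1]$, and all exploration rates $\epsilon_t\in[\epsilon/2,\epsilon]$. One can take $K=O\big(\frac1\alpha\log\frac1{1-\gamma}\big)$.*

The order $\epsilon T$ cannot be improved, since exploration itself causes that many misses.

**Corollary 3.3.** *In the setting of Theorem 3.2, the following hold almost surely, from every initial table and state.*

*i) If $\epsilon_t=\epsilon$, then $\limsup_T M_T/T\le C\epsilon$.*

*ii) If $\epsilon_t=(t+1)^{-\beta}$ with $0<\beta<1/K$, then $M_T/T\to0$, and every player's average reward converges to $r^\star$. In the IPD with $\lambda_1=1$, the last conclusion is replaced by the following: player 1's average reward has lower limit at least $r_{\mathsf{CC}}$.*

*Proof sketch.* The full proofs are in Appendices A–E.

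Step 1 above fails with memory, because quiet play only repairs the states that it visits. Errors elsewhere persist. Later explorations can pass them from one state to another and enlarge them.

We therefore measure the error at a state by the worst deficit along its best path to $\Gamma$. Greedy play never increases this *bottleneck deficit*. Moreover, greedy play from a state with a large bottleneck deficit lowers that deficit at some state where it is nearly as large. Repair thus takes place where further damage could be done, and it is more frequent by a factor of order $1/\epsilon$. Iterating this comparison over finitely many levels gives part iii) of the next lemma.

**Lemma 3.4.** *Let $\alpha\le\frac12$ and let $\gamma$ be close to $1$, depending only on the game. Appendix A defines a bounded invariant set $\mathcal Q$ of tables, a function $X$ of the table, constants $d$ and $W_0$ depending only on the game, and a threshold $W_1$ proportional to $1/(1-\gamma)$. From any table in $\mathcal Q$ and any state:*

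*i) One period raises $X$ by at most $\alpha(N+1)$.*

*ii) If $X\le W_1$, the expected number of misses before the next exploring period is at most $C$.*

*iii) Suppose that $X\le W$, where $W_0\le W\le W_1$. With probability at least $1-C\epsilon$, $X$ stays at most $W$ for $\lceil\epsilon^{-d}\rceil$ periods, and is at most $W-1$ at their end.*

*iv) The expected time until $X\le W_0$ is at most $C\epsilon^{-K}$.*

By i) and iii), passages from $W_0$ to $W_1$ occur at rate $O(\epsilon^R)$, with $R$ of order $\frac1{\alpha(1-\gamma)}$. By iv), each is undone in expected time $O(\epsilon^{-K})$, with $K$ of order $\frac1\alpha\log\frac1{1-\gamma}$. For patient learners $R\ge K+1$, whatever $\alpha$ is. Part ii) then gives (2). ∎

### 3.3 Consequences

**Bertrand oligopoly.** Let $n$ identical firms choose prices from a finite grid, with the cheapest firms sharing the market. Suppose that industry profit has a unique maximizer on the grid. With any finite public memory, Corollary 3.3 shows that patient firms sharing a table charge this monopoly price with limiting frequency one. This holds even if the table starts at the values of the competitive equilibrium.

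**Dynamic markets.** The state may also contain a deterministic demand cycle, a reference price, or outside firms that follow finite-state rules and treat the learners symmetrically. Under Assumption 2.1, the learners find the best common pricing plan for that market, even when it is a nontrivial cycle.

**Punishment is not required.** The results include learners without memory, who cannot condition on past prices. A test for retaliation can therefore fail to detect this form of collusion.

Some condition linking patience to the payoffs is necessary.

**Proposition 3.5.** *For all $\alpha,\gamma\in(0,1)$, there is a prisoner's dilemma in which memoryless self-play, started from $Q_0=0$ with constant rate $\epsilon$, almost surely plays $\mathsf{DD}$ with lower limiting frequency at least $1-2\epsilon$.*

*Proof.* Let $\bar Q=2/(1-\gamma)$. Take $r_{\mathsf{DD}}=0$, $r_{\mathsf{CC}}=1$, $r_{\mathsf{DC}}=2$ and $r_{\mathsf{CD}}<-\bar Q/\alpha$. Then $0\le Q(\mathsf D)\le\bar Q$ and $Q(\mathsf C)\le\bar Q$ at all times.

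In each period, the sampled player plays $\mathsf C$ against $\mathsf D$ with probability at least $\epsilon/4$, and this makes $Q(\mathsf C)$ negative. While $Q(\mathsf C)<0$, the action $\mathsf D$ is greedy. Only the profile $\mathsf{CC}$ can end this, and it then has probability $\epsilon^2/4$. Entries into $\{Q(\mathsf C)<0\}$ and exits from it alternate. By the martingale strong law, the upper frequency of $\{Q(\mathsf C)\ge0\}$ is at most $\epsilon$. Thus $\mathsf{DD}$ has lower frequency at least $(1-\epsilon)(1-\epsilon/2)^2\ge1-2\epsilon$. ∎

## 4 Related Work

**Self-play.** The closest work is Bertrand et al. (2025). We take from it the model, and the observation that greedy copies move together, so that optimism leads them to cooperate. A related coupling appears in the symmetric continuous-time analysis of Banchio & Mantegazza (2022). We show that the algorithm creates and maintains the required optimism by itself. Bell et al. (2021) show that a value-based learner facing its own copy can only converge to a policy that is optimal against itself. Our results concern frequencies of play and do not assert that the policy converges.

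**Learning the best common policy.** Kant-Q (Bharadwaj et al., 2026) learns the best common policy of a symmetric Markov game. It is designed to do so: it discards every period in which actions differ. Algorithm 1 keeps these periods, which are the ones that reveal the gain from undercutting.

**Separate tables.** Dolgopolov (2024), Xu & Zhao (2026) and Liu et al. (2026) study the long run under vanishing exploration, using finite-state versions of $Q$-learning. The Bertrand-style games of Xu & Zhao are one-state public games. For patient learners in these games, separate tables select the competitive outcome, whereas a shared table selects the most collusive one. Chica et al. (2025) prove that supracompetitive prices can lock in with positive probability. Barfuss & Meylahn (2023) and Meylahn & Schäfer (2026) study how fluctuations and equilibrium stability affect cooperation among learners with memory.

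**Techniques.** Comparing the cost of leaving a set with the cost of reaching it is the radius–coradius idea of Ellison (2000). The preservation of optimistic values is classical (Barto et al., 1995; Even-Dar & Mansour, 2001). A $Q$-value acts here somewhat like the slowly moving aspiration level of Karandikar et al. (1998). The additional ingredients are the bottleneck deficit and the repair argument of Appendix C.

## 5 Conclusion and Limitation

Patient self-play $Q$-learners attain the cartel payoff from every initialization, although every update uses a single player's own reward. Sharing a table can thus reverse the long-run outcome of a market.

The result is asymptotic. Our general threshold $\gamma_0$ is very close to one, and the bound on the waiting time is large. Rewards and transitions are deterministic. Outside the IPD, the state must be public, and we leave open larger games in which the state records who played which action. We also do not identify the policy off the path of play. In particular, in the IPD with $\lambda_1=1$, we show that $\mathsf{DD}$ and $\mathsf{CD}$ are rare, but we do not exclude that the learner sometimes exploits its copy.

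## A Deficits and Proof of Lemma 3.4 i)

Given the past, a period is exploring with probability at most $n\epsilon$. Any prescribed profile is played, with player 1 sampled, with probability at least $\lambda_1(\epsilon/2m)^n$. We call prescribing this event *forcing* the period.

### A.1 Costs and Deficits

A positive affine change of the rewards, with the matching change of the table, does not affect play. We therefore assume that rewards lie in $[0,\frac1{2N+1}]$.

Choose $\Delta>0$ such that every simple cycle other than $\Gamma$ has mean reward at most $r^\star-2\Delta$. In the IPD, also require $r_{\mathsf{CD}}+r_{\mathsf{DC}}\le2r_{\mathsf{CC}}-2\Delta$. Assume that $1-\gamma\le\Delta$, and set
$$d=n(|\mathcal S|+1)+1,\qquad W_0=18N\,3^d,\qquad W_1=\frac{\Delta}{2N(1-\gamma)},$$
$$B=\frac2{1-\gamma},\qquad q=\Big\lceil\frac1\alpha\log\frac{4N}{(1-\gamma)^2}\Big\rceil,\qquad K=8n|\mathcal S|^2q.$$

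For a common state $s$, let $\pi(s)$ be the action of $\Gamma$ if $s\in\Gamma$, and the first action of a shortest diagonal path to $\Gamma$ otherwise. Let $V(s)$ be the discounted reward when everybody follows $\pi$, and let $h(s)=V(s)-r^\star/(1-\gamma)$. Along $\pi$, the partial sums of $r-r^\star$ have absolute value at most $\frac N{2N+1}$. Abel summation gives the same bound for $|h|$. In the IPD, $h=0$ at the common states, and we extend $V$ by setting $h=0$ at $\mathsf{CD}$ and $\mathsf{DC}$.

The *cost* of a transition from view $s$ to view $s'$ with reward $r$ is
$$c=V(s)-r-\gamma V(s')=r^\star-r+h(s)-\gamma h(s').$$
It has three properties:

- Every transition has $|c|\le1$.
- The diagonal edges $(s,\pi(s))$ have $c=0$.
- Every simple cycle other than $\Gamma$ has mean cost at least $2\Delta-(1-\gamma)\ge\Delta$.

Define the deficits $x(s,a)=V(s)-Q(s,a)$ and $y(s)=\min_ax(s,a)$. Greedy actions attain this minimum, and the update becomes
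$$x(s,a)\leftarrow(1-\alpha)x(s,a)+\alpha\big(c+\gamma y(s')\big).\tag{3}$$
We call $c+\gamma y(s')$ the *target*.

Let $\mathcal Q=\{\|x\|_\infty\le B\}$. If $\|x\|_\infty\le B'$ with $B'\ge B$, targets have absolute value at most $1+\gamma B'\le B'-1$. Hence $\mathcal Q$ is invariant. Outside $\mathcal Q$, the norm falls by at least $\alpha$ once every entry has been updated. A given entry can be updated by forcing at most $|\mathcal S|$ periods. The expected time to enter $\mathcal Q$ is therefore at most
$$C(1+\|Q_0\|_\infty)\epsilon^{-n|\mathcal S|}.\tag{4}$$
From now on, tables lie in $\mathcal Q$.

### A.2 The Bottleneck Deficit

Let $\rho=\max\{0,\max_{e\in\Gamma}x(e)\}$. Consider a diagonal path $e_0,\dots,e_{\ell-1}$ that starts at $s$ and stops when it first meets $\Gamma$. Its *value* is
$$\max\Big\{\ell+\rho,\ \max_{j<\ell}\big(j+x(e_j)\big)\Big\}.$$
The *bottleneck deficit* $z(s)$ is the least value of such a path. Deleting a loop does not increase the value, so the minimum exists. We have $z=\rho$ on $\Gamma$, $z\ge\rho\ge0$ everywhere, and
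$$z(s)=\min_a\max\{x(s,a),\,1+z(f(s,a))\}\qquad(s\notin\Gamma).\tag{5}$$

Let $e(s)$ be a minimizing edge in (5), or the edge of $\Gamma$ leaving $s$ if $s\in\Gamma$. Then $y(s)\le x(e(s))\le z(s)$. Following these edges from $s$ to $\Gamma$ gives the *selected path* of $s$. Along it, $z$ falls by at least one at each step. It is therefore simple, and its value is $z(s)$.

In the IPD let $U=\max\{x(\mathsf{CD},\mathsf D),x(\mathsf{DC},\mathsf D)\}$, and in a public game let $U=0$. Define
$$X=\max\{1+\max_s z(s),\ U\}.$$
Then $y(s)\le X$ for every view $s$. Primes denote values after one period.

**Lemma A.1.**

*i) If all players take the same action at a common state, then $z'\le z$ and $U'=U$.*

*ii) In any period at a common state $s$, we have $U'=U$, $X'\le X+\alpha(N+1)$, and, for every common state $\sigma$,*
$$z'(\sigma)\le\max\Big\{z(\sigma),\,N+\frac{z(s)+X}2\Big\}.$$

*iii) In any period at a state that is not common, $z'=z$ and $U'\le\max\{U,1+z(\mathsf{DD})\}$.*

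*Proof.* i) An edge of $\Gamma$ has target at most $\gamma\rho$, so $\rho'\le\rho$. For $s\notin\Gamma$, the edge $e(s)$ has target at most $1+z(f(e(s)))\le z(s)$, so $x'(e(s))\le z(s)$. The $j$-th state $s_j$ on the selected path of $\sigma$ satisfies $j+z(s_j)\le z(\sigma)$. Hence this path still has value at most $z(\sigma)$.

ii) The value of the selected path of $\sigma$ can change only if the updated entry is $e=e(s)$. It then changes through a single term $j+x(e)$, with $j\le N-1$ and $j+x(e)\le z(\sigma)\le X-1$. Here $j=\ell$ if $e\in\Gamma$. The target is at most $1+X$. Using $x(e)\le z(s)\le X$ and $\alpha\le\frac12$, we get
$$j+x'(e)\le N+(1-\alpha)z(s)+\alpha X\le N+\tfrac12(z(s)+X).$$
We also get
$$j+x'(e)\le(1-\alpha)(X-1)+\alpha(j+1+X)\le X-1+\alpha(N+1).$$

iii) No row of a common state is updated. If the sampled player plays $\mathsf D$, its next view is $\mathsf{DD}$ or $\mathsf{DC}$. In the first case, the target is at most $1+z(\mathsf{DD})$. In the second, the cost is negative, so the target is at most $\gamma U\le\max\{U,0\}$. ∎

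Parts ii) and iii) prove Lemma 3.4 i). Parts i) and iii) show that quiet periods increase neither $z$ nor $X$.

## B Play without Exploration: Proof of Lemma 3.4 ii)

A *lap* is a sequence of $|\Gamma|$ consecutive steps along $\Gamma$. It updates every edge of $\Gamma$ with a target at most $\gamma\rho$. So it multiplies $\rho$ by at most $\theta$.

**Lemma B.1.** *There are constants $T_0$ and $T_1$ with the following property. A run of quiet periods that starts at a common state with $X\le W_1$ takes at most $T_0$ steps along edges outside $\Gamma$. After $T_1$ quiet periods, it has visited $\Gamma$ and $\rho\le1$.*

*Proof.* Consider $\tau$ quiet periods, with states $s_t$, edges $e_t$ and costs $c_t$. Let $J$ be the number of steps outside $\Gamma$, and let $Y_t=y_t(s_t)\le W_1$. Period $t$ adds $\alpha\xi_t$ to $x(e_t)$, where $\xi_t=c_t+\gamma y_t(s_{t+1})-Y_t$.

If $e_t$ is not a self-loop, then $Y_{t+1}=y_t(s_{t+1})$. If it is, then $Y_{t+1}\le y_t(s_{t+1})+\alpha\xi_t$. In both cases,
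$$c_t+\gamma Y_{t+1}-Y_t\le w(e_t)\xi_t,$$
where $w=1+\alpha\gamma$ on self-loops and $w=1$ on other edges. The sum of the right-hand sides telescopes for each edge separately. Since deficits lie in $[-B,B]$,
$$\sum_{t<\tau}c_t\le(1-\gamma)\sum_{t<\tau}Y_t+\frac{4NmB}\alpha+2B.\tag{6}$$

Decompose the walk into simple cycles and one simple path. The properties of the costs give
$$\sum_{t<\tau}c_t\ge\Delta(J-N)-N.$$

The steps along $\Gamma$ form at most $J+1$ blocks. Split each block into laps and fewer than $N$ remaining steps. At most $N(J+1)$ steps of the run lie outside these laps. During the $i$-th lap, $Y_t\le\rho\le\theta^{i-1}W_1$. Hence
$$(1-\gamma)\sum_{t<\tau}Y_t\le\frac\Delta2(J+1)+\frac{NW_1}\alpha.$$
Substituting these two bounds in (6) bounds $J$ by a constant $T_0$. A long enough run therefore contains any prescribed number of laps, which proves the second claim. ∎

*Proof of Lemma 3.4 ii).* Quiet play never leaves the common states. By Lemma B.1, it remains to bound the expected number of misses before quiet play in the IPD reaches a common state.

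If the greedy actions at the views $\mathsf{CD}$ and $\mathsf{DC}$ agree, the next state is common. One period changes at most one of these two actions. So if they disagree, they stay fixed until they agree. There are two cases. Write $c_{ab}=r_{\mathsf{CC}}-r_{ab}$.

- **Greedy play is $\mathsf C$ at $\mathsf{CD}$ and $\mathsf D$ at $\mathsf{DC}$.** The profile repeats. Each time the cooperator is sampled, $x(\mathsf{CD},\mathsf C)$ rises by at least $\alpha(c_{\mathsf{CD}}-(1-\gamma)W_1)\ge\alpha\Delta$. This can happen only $C$ times. The expected duration is thus bounded, unless the cooperator is never sampled. In that event $\lambda_1=1$ and the profile is $\mathsf{DC}$, which is not a miss.

- **Greedy play is $\mathsf D$ at $\mathsf{CD}$ and $\mathsf C$ at $\mathsf{DC}$.** The players alternate. The greedy entries $v=x(\mathsf{CD},\mathsf D)$ and $\tilde v=x(\mathsf{DC},\mathsf C)$ have targets $c_{\mathsf{DC}}+\gamma\tilde v$ and $c_{\mathsf{CD}}+\gamma v$. The fixed point of this system has coordinate sum $(c_{\mathsf{CD}}+c_{\mathsf{DC}})/(1-\gamma)\ge8W_1$. Since $v,\tilde v\le W_1$ while they are greedy, their sup-norm distance to the fixed point is at least $3W_1$. This distance starts at most $2B$ and never increases. It is multiplied by at most $\theta$ whenever player 1 is sampled twice in a row, because both entries are then updated. Hence the expected duration is bounded. ∎

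## C Repair under Exploration: Proof of Lemma 3.4 iii)

For a level $b\ge2N+1$, define
$$\Phi_b=\sum_{s\text{ common}}\big(z(s)-(b-2N)\big)^+.$$

**Lemma C.1.** *Suppose that at time $t$ we have $X\le W_1$, the state $s_t$ is common, and $z_t(s_t)>b$. Then a stretch of at most $T_1$ periods starting at $t$ has one of the following properties.*

*a) All its periods are quiet, and it lowers $\Phi_b$ by at least $\alpha$.*

*b) Its last period is exploring, and takes place at a common state whose current bottleneck deficit exceeds $b-2N$.*

*Proof.* At most $N-1$ common states have $z_t\le b$. So one of the $N$ intervals $(b-2j-2,\,b-2j]$, $0\le j<N$, contains no value of $z_t$. Call it $(b^*-2,b^*]$, and note that $b^*\ge b-2N+2$. Let $\mathcal D=\{s:z_t(s)>b^*\}$. This set contains $s_t$, and the common states outside it have $z_t\le b^*-2$.

Follow the quiet continuation from time $t$, along which $z$ is nonincreasing. We claim that within $T_1$ periods, and no later than the step that leaves $\mathcal D$, some $s\in\mathcal D$ satisfies $z(s)\le z_t(s)-\alpha$.

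If $\mathcal D$ meets $\Gamma$, then $\rho>b^*\ge3$ and $\mathcal D$ contains every common state. By Lemma B.1, $\rho\le1$ after $T_1$ periods, which proves the claim.

Otherwise, by Lemma B.1, play leaves $\mathcal D$ within $T_1$ periods, along a greedy edge $e$ from some $s\in\mathcal D$. At that moment $x(e)=y(s)\le z_t(s)$. The target is at most
$$1+z(f(e))\le b^*-1<z_t(s)-1.$$
After the update, both $x(e)$ and $1+z(f(e))$ are at most $z_t(s)-\alpha$. The claim follows from (5).

The first such decrease lowers $\Phi_b$ by at least $\alpha$. Until it occurs, play stays in $\mathcal D$, where $z>b^*-\alpha>b-2N$. The actual process either follows the quiet continuation up to this decrease, which gives a), or explores earlier, which gives b). ∎

In the IPD, we will force the five profiles
$$\omega=(\mathsf{DC},\mathsf{DD},\mathsf{DC},\mathsf{CD},\mathsf{DD}).$$
Periods two to five update $(\mathsf{DC},\mathsf D)$, $(\mathsf{DD},\mathsf D)$, $(\mathsf{DC},\mathsf C)$ and $(\mathsf{CD},\mathsf D)$, in this order. The targets in periods two and five are at most $1+\gamma y(\mathsf{DD})$.

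*Proof of Lemma 3.4 iii).* Start the clock at zero. Let $H=\lceil\epsilon^{-d}\rceil$, and let $\tau$ be the minimum of $H$ and the first time at which $X>W$. Define the levels $b_j=(1-3^{-j})W$ for $0\le j\le d+1$. Since $W\ge18N\,3^d$, we have $b_1\ge2N+1$ and
$$b_j\le N+\frac{b_j+W}2\le b_{j+1}-2N\quad(0\le j\le d),\qquad b_{d+1}+1\le W-2.\tag{7}$$
Let $I_j$ be the number of periods $t<\tau$ in which $s_t$ is common and $z_t(s_t)>b_j$. Let $E_j$ be the number of these that are exploring.

**Step 1: visits to one level require explorations at the level below.** We show that, for some constant $L$, on every trajectory,
$$I_{j+1}\le L(1+E_j)\qquad(0\le j\le d).\tag{8}$$
Let $\Phi=\Phi_{b_{j+1}}$. By Lemma A.1 and (7), before $\tau$ it can increase only in periods counted by $E_j$. Up to time $\tau$, it lies between $0$ and $\bar\Phi=N(W_1+N+1)$. Its total decrease is therefore at most $\bar\Phi(1+E_j)$.

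Cover the periods counted by $I_{j+1}$ with disjoint stretches from Lemma C.1, starting each stretch at the first such period not yet covered. At most one stretch extends beyond $\tau$. Among the others, at most $\bar\Phi(1+E_j)/\alpha$ have type a), and at most $E_j$ have type b). Each has length at most $T_1$. This proves (8).

**Step 2: explorations at the top level are unlikely.** Whether a period is counted by $I_j$ is known at its start. So $\mathbb EE_j\le n\epsilon\,\mathbb EI_j$. With $I_0\le H$ and (8), this gives
$$\mathbb EE_0\le n\epsilon H,\qquad\mathbb EE_{j+1}\le n\epsilon L(1+\mathbb EE_j).$$
Hence $\mathbb EE_d\le C(\epsilon+\epsilon^{d+1}H)\le C\epsilon$.

Suppose that $E_d=0$. By Lemma A.1 and (7), every common state $\sigma$ satisfies
$$z_{t'}(\sigma)\le\max\{z_t(\sigma),b_{d+1}\}\qquad(t\le t'\le\tau).\tag{9}$$
Together with Lemma A.1 iii), this shows that $X\le W$ up to and including time $\tau$. Thus $\tau=H$. Also $I_{d+1}\le L$, by (8).

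**Step 3: every state is repaired.** Split time into blocks of $|\mathcal S|+1$ periods. Given the past, a block visits any prescribed common state with probability at least $\epsilon^{d-1}/C$. In the IPD, the same bound holds for realizing $\omega$ with player 1 sampled. In either half of the $H$ periods, the number of successes of each kind dominates a binomial variable with mean at least $1/(C\epsilon)$.

By Chebyshev's inequality and Step 2, the following all hold with probability at least $1-C\epsilon$:

- $E_d=0$.
- Every common state is visited more than $L$ times in the first half.
- In the IPD, at least $1/\alpha$ blocks of the second half realize $\omega$.

Since $I_{d+1}\le L$, every common state has $z\le b_{d+1}$ at one of its visits in the first half. By (7) and (9), $1+\max z\le W-2$ throughout the second half. This completes the proof for public games.

In the IPD, the excess $(U-(W-2))^+$ is at most $2$. It does not increase during the second half, by Lemma A.1 iii). Each occurrence of $\omega$ multiplies it by at most $1-\alpha$, since both entries defining $U$ receive a target at most $W-2$. At time $H$ the excess is at most $2(1-\alpha)^{1/\alpha}<1$. Hence $X_H\le W-1$. ∎

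## D Recovery from Any Table: Proof of Lemma 3.4 iv)

We give a sequence of bounded length that ends with $X\le W_0$. It consists of quiet periods and at most $8|\mathcal S|^2q$ forced periods. Its probability is at least $\epsilon^K/C$ from every table and state, so repeated attempts prove the claim.

Let $\eta=\frac{1-\gamma}{2N}$, so that $B(1-\alpha)^q\le\eta$. If an entry is updated at least $q$ times with targets at most $v\ge0$, it ends at most $v+\eta$.

**Step 1: the cartel cycle.** Force play to $\Gamma$. Let $o$ be the maximum of $1$ and the least deficit of an edge that starts on $\Gamma$ but does not belong to $\Gamma$. Force $Nq$ laps.

Throughout these laps, some fixed state of $\Gamma$ has $y\le o$. The edge of $\Gamma$ entering it has target at most $\gamma o$. After $q$ laps, its deficit is at most $\gamma o+\eta$, and it stays so. The preceding edge then has target at most $\gamma o+\eta$. After $q$ more laps, its deficit is at most $\gamma o+2\eta$. Continuing backwards around $\Gamma$, we obtain
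$$\rho\le\gamma o+N\eta<o.$$
If $o=1$, then $\rho\le1$. Otherwise every edge of $\Gamma$ is strictly greedy. Quiet play then keeps following $\Gamma$, and a bounded number of quiet laps gives $\rho\le1$.

**Step 2: the other common states.** List them as $\sigma_1,\sigma_2,\dots$ by increasing distance to $\Gamma$. For each $\sigma_j$ in turn, repeat the following $q$ times: force play to $\sigma_j$, then force everybody to play $\pi(\sigma_j)$.

We arrange that an entry $(s,\pi(s))$ is updated only when everybody plays $\pi(s)$. In a public game, any other profile contains an action different from $\pi(s)$. We permute the profile so that player 1 takes this action, which does not change the next state. In the IPD, the only state to treat is $\mathsf{DD}$, and we reach it from $\mathsf{CC}$ by forcing the profile $\mathsf{DD}$.

The set $\Gamma\cup\{\sigma_1,\dots,\sigma_j\}$ is closed under $\pi$, and it contains the successor of $\sigma_{j+1}$ under $\pi$. The edges $(s,\pi(s))$ have zero cost. By induction, once $\sigma_j$ has been treated, $x(s,\pi(s))\le1+j\eta$ on this set, and this bound persists. At the end, $x(s,\pi(s))\le2$ at every common state, so $z\le N+1$.

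**Step 3: the remaining states of the IPD.** Force $\omega$ a total of $q$ times. This leaves $x(\mathsf{CC},\mathsf C)$ and $x(\mathsf{DD},\mathsf C)$ unchanged. Both entries defining $U$ are updated $q$ times, with targets at most $3$. So $U\le4$.

In all cases $X\le\max\{N+2,4\}\le W_0$. The number of forced periods is at most
$$|\mathcal S|+N^2q+Nq|\mathcal S|+5q\le8|\mathcal S|^2q.\qquad∎$$

## E Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Choose $\gamma_0\ge1-\Delta$ such that, for all $\gamma\in[\gamma_0,1)$,
$$\frac{\Delta}{2N(1-\gamma)}\ge W_0+(N+1)\Big(1+8n|\mathcal S|^2\Big(1+\log\frac{4N}{(1-\gamma)^2}\Big)\Big).$$
This choice depends only on the game. For every $\alpha\le\frac12$, it gives
$$R:=\frac{W_1-W_0}{\alpha(N+1)}\ge K+1.$$
By (4), we may assume that $Q_0\in\mathcal Q$.

**Phases.** Divide time into alternating bad and good phases. A *bad phase* lasts until $X\le W_0$. The following *good phase* maintains an upper bound $W$ on $X$, initially $W_0$, and consists of successive trials.

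A trial runs until the time $\tau$ of Appendix C. If the event in Lemma 3.4 iii) occurs, the trial succeeds and we replace $W$ by $\max\{W_0,W-1\}$. Otherwise it fails and we replace $W$ by $W+\alpha(N+1)$. In both cases $X\le W$ still holds, by Lemma 3.4 i). The good phase ends, in a *collapse*, when $W>W_1$. Every period of a good phase thus starts with $X\le W_1$.

**Collapses.** Let $p=C\epsilon$ bound the conditional probability that a trial fails, and define
$$G=(2p)^{-(W-W_0)/(\alpha(N+1))}.$$
A failure multiplies $G$ by $1/(2p)$. For small $\epsilon$, a success replaces $G$ by at most $1+G/2$. So each trial raises $G$ by at most $1$ in conditional expectation.

At a collapse, $G\ge(2p)^{-R}$, and we reset it to $1$. At most $T$ trials begin before time $T$, and $G\ge1$ always. The expected number of collapses caused by these trials is therefore at most
$$\frac{T}{(2p)^{-R}-1}\le CT\epsilon^R.$$

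**Misses.** By Lemma 3.4 iv), the expected time spent in bad phases before $T$ is at most
$$C\epsilon^{-K}(1+T\epsilon^R)\le C(\epsilon^{-K}+\epsilon T).$$
The expected number of exploring periods is at most $n\epsilon T$. Within a good phase, each run of quiet periods begins at the start of the phase or just after an exploring period. The expected number of such starting times is at most $1+CT\epsilon^R+n\epsilon T$. By Lemma 3.4 ii), each contributes at most $C$ misses in conditional expectation. Adding these bounds proves (2). ∎

*Proof of Corollary 3.3.* The table always satisfies $\|Q_t\|_\infty\le\max\{\|Q_0\|_\infty,\max|r|/(1-\gamma)\}$. So (2) applies conditionally from any time, with its second term bounded by $C'\epsilon^{-K}$, where $C'$ also depends on $Q_0$.

i) Split time into blocks of length $T'$. Each has at most $C\epsilon T'+C'\epsilon^{-K}$ misses in conditional expectation. The strong law for bounded martingale differences gives $\limsup_T M_T/T\le C\epsilon+C'\epsilon^{-K}/T'$ almost surely. Let $T'\to\infty$.

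ii) On the block $2^j\le t+1<2^{j+1}$, the rates lie in $[\epsilon/2,\epsilon]$ with $\epsilon=2^{-j\beta}$. The expected fraction of misses in this block is at most $C2^{-j\beta}+C'2^{-j(1-\beta K)}$. These bounds are summable, so the fractions tend to zero almost surely. Hence $M_T/T\to0$.

Outside the exceptional case, the remaining periods form at most $M_T+1$ walks along $\Gamma$. Every player's total reward is therefore $Tr^\star+O(M_T+1)$. In the IPD with $\lambda_1=1$, every period that is not a miss pays player 1 at least $r_{\mathsf{CC}}$. ∎
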